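# When Regret Is a Calibration Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Brier score, swap regret equals the squared calibration error. For which other losses does such an identity hold? Following Derr and Williamson, we measure the miscalibration of a forecast of any elicitable property by the capital of a fair gambler restricted to a norm ball. On finite outcome sets, we show that regret is comparable to the $p$-th power of such a score only if $p=1$ or $p=2$, and we determine all cases of equality. For $p=2$ these are the squared losses of vector-valued means. For $p=1$ they form a family of discrete losses. Among losses for which some full-support distribution makes all forecasts tie, this family corresponds exactly to the two-level polytopes. For instance, the Hamming regret over the independent sets of a graph is a calibration score if and only if the graph is perfect. Finally, we characterize regret as the only capital that additional knowledge can never lower.

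**Keywords:** Calibration, Swap Regret, Property Elicitation, Two-Level Polytopes

## 1 Introduction

A forecaster can be criticized by exhibiting forecasts with a smaller loss, or by winning bets that the forecaster considers fair. The first criticism leads to regret, the second to calibration. For binary outcomes and the Brier score the two agree exactly: swap regret is the squared calibration error (DeGroot and Fienberg, 1983; Foster and Vohra, 1998).

Derr and Williamson (2024) express both criticisms as the capital of a fair gambler. For calibration, the gambler chooses from a norm ball. For regret, the gambler chooses from the loss differences between the announced forecast and its competitors. The ball is an ordinary budget, whereas the second set is rebuilt for every forecast, and those authors remark on its artificial character. They show that both kinds of gambles generate the same cone when stakes are unlimited, although the resulting scores differ. This leads us to ask: **For which losses can a single norm ball reproduce the regret? If none can, how close does the best one come?**

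**Warm-Up.** The Brier score is not the only example. Suppose a classifier announces the class $\gamma$ on a set of instances with class frequencies $\phi$. Its average regret in 0-1 loss is $r=\max_y\phi(y)-\phi(\gamma)$. Assume $r>0$. A gamble $g$ is fair if its expectation is non-positive under every distribution with mode $\gamma$. Restrict the gambler to $\|g\|_1\le1$.

The gamble that pays $1/2$ on a most frequent class and costs $1/2$ on $\gamma$ is fair and earns $r/2$. To see that this is optimal, raise the weight of $\gamma$ by $r/2$ and lower every other weight by $r/2$, stopping at zero. The resulting vector $\psi$ has mode $\gamma$. Every fair $g$ in the ball therefore satisfies
$$\langle\phi,g\rangle\le\langle\phi-\psi,g\rangle\le r/2 .$$
So 0-1 regret is a multiple of a calibration score, this time without a square.

### 1.1 Paper Outline

Section 2 defines the regret $r$ and the calibration score $c$. Our results follow in two parts, and Section 6 relates them to earlier work.

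**Contributions – Section 3.** We classify the identities between the two scores.

1. If $r$ is within a constant factor of an increasing function of $c$, then that function is of linear or quadratic order (Theorem 3).
2. With infinitely many forecasts, $r$ is an increasing function of $c$ only for squared losses (Theorem 5). No smoothness is assumed, and the property is not assumed to be a mean.
3. We characterize the losses with $r=c$ (Theorem 7). When all forecasts can tie at a full-support distribution, we find the best norm and the optimal constant in $r\le c\le\kappa r$. This constant is one exactly for two-level polytopes (Theorem 10).

**Contributions – Sections 4 and 5.** We apply the classification to existing losses (Table 1). We then show that a gambler's capital is unconditionally monotone in its knowledge exactly when that capital is a regret (Theorem 21).

| Loss | Forecast | What a suitable norm achieves |
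|---|---|---|
| Squared | vector-valued mean | $r=c^2$ |
| 0-1 | mode | $r=c$ |
| Pinball | quantile | $r=c$ |
| Hamming | independent set of a graph | $r=c$ iff the graph is perfect |
| Spearman's footrule | ranking of $n$ items | $r=c$ |
| Kendall's distance | ranking of $n$ items | $r=c$ iff $n\le5$ |
| Spearman's squared distance | ranking of $n$ items | $r\le c\le(n-1)r$, which is optimal |

*Table 1: Regret and calibration for some existing losses.*

### 1.2 Clarification of Terms and Scope

**One Budget.** The norm may depend on the loss, but the same ball has to serve every forecast. The forecast enters the calibration score only through the requirement of fairness.

**Optimal Gambles.** Our gambler plays the best fair gamble in the ball. Beyond binary outcomes, this need not be a multiple of an identification function. For the mean forecast $0.1$ on $\{0,\frac12,1\}$, the fair gamble $(-0.2,0.8,0.9)$ has the same supremum norm as $y\mapsto y-0.1$ and pays more on the middle outcome.

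**Scope.** Outcome sets are finite and losses are real-valued. For powers of $c$ the classification is complete. For other functions of $c$, one case remains in which we prove only a necessary condition (Section 7.1).

## 2 Formal Setup

Let $\mathcal Y$ be a finite outcome set. Gambles and signed measures are vectors in $\mathbb R^{\mathcal Y}$, paired by $\langle\cdot,\cdot\rangle$. We write $\Delta$ for the probability simplex, $\Delta^\circ$ for the distributions with full support, and $H$ for the vectors whose entries sum to zero. Interiors of subsets of $\Delta$ are taken in its affine hull.

A *loss* is a family $(\ell_\gamma)_{\gamma\in\mathcal V}$ in $\mathbb R^{\mathcal Y}$, indexed by forecasts. It elicits the property $\Gamma(\phi)=\operatorname{argmin}_\gamma\langle\phi,\ell_\gamma\rangle$, whose *level sets* $\Lambda_\gamma=\{\phi\in\Delta:\gamma\in\Gamma(\phi)\}$ are closed and convex. Put $P=\operatorname{conv}\{\ell_\gamma:\gamma\in\mathcal V\}$. We exclude redundant forecasts by two standing assumptions.

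- **(A1)** There are at least two forecasts, their loss vectors are pairwise distinct, and no $p\in P\setminus\{\ell_\gamma\}$ satisfies $p\le\ell_\gamma$.
- **(A2)** All sets $\Gamma(\phi)$ and $\Lambda_\gamma$ are non-empty.

In particular, no level set equals $\Delta$. If $\mathcal V$ is finite, every level set meets $\Delta^\circ$. Indeed, $\ell_\gamma$ minimizes $\langle\mathbf 1,p\rangle$ subject to $p\in P$ and $p\le\ell_\gamma$. By linear programming duality, it minimizes $\langle\mathbf 1+\xi,\cdot\rangle$ on $P$ for some $\xi\ge0$.

Let $C_\gamma=\mathbb R_{\ge0}\Lambda_\gamma$. The gambles *available* to a fair gambler against the forecast $\gamma$ are
$$\mathcal G_\gamma=\{g:\langle\psi,g\rangle\le0\text{ for all }\psi\in C_\gamma\}.$$
Given a norm $\|\cdot\|$ on gambles, let $\mathbb B$ be its unit ball and $\|\cdot\|_*$ its dual norm. Distances between measures refer to $\|\cdot\|_*$.

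**Definition 1 (Regret, Calibration Score, Link).** For $\phi\ge0$, let $L(\phi)=\min_b\langle\phi,\ell_b\rangle$ and
$$r_\gamma(\phi)=\langle\phi,\ell_\gamma\rangle-L(\phi),\qquad c_\gamma(\phi)=\max_{g\in\mathcal G_\gamma\cap\mathbb B}\langle\phi,g\rangle .$$
A *link* is a continuous, strictly increasing $F:[0,\infty)\to[0,\infty)$ with $F(0)=0$. Relations such as $r=F(c)$ are meant for all $\gamma\in\mathcal V$ and $\phi\in\Delta$.

These functions determine the evaluation metrics. Given forecasts and outcomes $(v_t,y_t)_{t\in T}$, let $T_\gamma=\{t:v_t=\gamma\}$, and let $\hat\phi_\gamma$ be the empirical outcome distribution on $T_\gamma$. The average swap regret and the aggregated calibration score are
$$\sum_\gamma\frac{|T_\gamma|}{|T|}\,r_\gamma(\hat\phi_\gamma)\qquad\text{and}\qquad\sum_\gamma\frac{|T_\gamma|}{|T|}\,F\big(c_\gamma(\hat\phi_\gamma)\big).$$
Here $c_\gamma(\hat\phi_\gamma)$ is the average gain on $T_\gamma$ of the fair, restricted and rational gambler of Derr and Williamson (2024). For a binary mean and the $l_1$-ball, $F(x)=x$ gives the expected calibration error and $F(x)=x^2$ the score of Foster and Vohra (1998).

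Both $r_\gamma$ and $c_\gamma$ are finite, convex and lower semicontinuous on the polytope $\Delta$, hence continuous. So the two metrics agree on all data sets if and only if $r=F(c)$. The same applies to inequalities.

Since $\ell_\gamma-\ell_b\in\mathcal G_\gamma$, we always have
$$r_\gamma(\phi)\le\|\ell_\gamma-\ell_b\|\,c_\gamma(\phi)\qquad\text{for }b\in\Gamma(\phi).\tag{1}$$
Also, $c_\gamma$ depends on $\gamma$ only through $\Lambda_\gamma$. Hence $r=F(c)$ forces distinct forecasts to have distinct level sets.

**Lemma 2 (Calibration Is a Distance).** *Let $C$ be a closed convex cone with polar cone $C^-$. Let $R\ni0$ be compact and convex, with support function $\sigma_R$. Then*
$$\max_{g\in C^-\cap R}\langle\phi,g\rangle=\inf_{\psi\in C}\sigma_R(\phi-\psi).$$
*In particular, $c_\gamma(\phi)=\operatorname{dist}(\phi,C_\gamma)$. There is a constant $M$, depending only on the norm, such that $c_\gamma(\phi)\le\operatorname{dist}(\phi,\Lambda_\gamma)\le Mc_\gamma(\phi)$ on $\Delta$.*

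*Proof.* The quantity $\inf_{\psi\in C}\langle\phi-\psi,g\rangle$ equals $\langle\phi,g\rangle$ for $g\in C^-$, and $-\infty$ otherwise. Maximize over $R$ and apply the minimax theorem.

For the last claim, write a point of $C_\gamma$ nearest to $\phi$ as $\rho\psi$, with $\rho\ge0$ and $\psi\in\Lambda_\gamma$. Then $|1-\rho|=|\langle\phi-\rho\psi,\mathbf 1\rangle|\le\|\mathbf 1\|c_\gamma(\phi)$, and $\|\phi-\psi\|_*\le c_\gamma(\phi)+|1-\rho|\,\|\psi\|_*$. ∎

We also use the error bound of Hoffman (1952). For every matrix $A$ there is $\theta>0$ such that, whenever $Az\le\beta$ is solvable, each $z_0$ lies within $l_1$-distance $\theta\max_i(Az_0-\beta)_i^+$ of a solution. The constant does not depend on $\beta$.

## 3 Characterization of the Losses Whose Regret Is a Calibration Score

We first state the characterizations. Their proofs occupy Sections 3.5 to 3.8.

### 3.1 Only Two Exponents Occur

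Calibration errors can be aggregated with any exponent. Regret singles out two of them, even when constant factors are ignored.

**Theorem 3 (Two Exponents).** *Suppose that a norm, a link $F$ and a constant $K$ satisfy*
$$K^{-1}F(c)\le r\le KF(c).\tag{2}$$
*If $\Gamma$ has finitely many level sets, then $F(x)=\Theta(x)$ as $x\to0$. Otherwise $F(x)=\Theta(x^2)$.*

### 3.2 Infinitely Many Forecasts Force the Squared Loss

**Definition 4 (Squared Loss).** A loss is a *squared loss* if there are $s:\mathcal Y\to\mathbb R^k$ and $o:\mathcal Y\to\mathbb R$ such that its loss vectors are exactly
$$y\mapsto|s(y)-\mu|^2+o(y),\qquad\mu\in\operatorname{conv}s(\mathcal Y),$$
where $|\cdot|$ is the Euclidean norm.

**Theorem 5 (Rigidity of the Squared Loss).** *Let $\mathcal V$ be infinite. If $r=F(c)$ for some norm and link, then $\ell$ is a squared loss, and $F(x)=\lambda x^2$ on the range of $c$ for some $\lambda>0$. Conversely, every squared loss admits a norm with $r=c^2$.*

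### 3.3 Exponent One Requires Erasable Regret

The next condition says that the regret of any forecast can be removed by reweighting the outcomes. The reweighting may not raise any regret, nor lower any regret by more than the amount removed.

**Definition 6 (Erasable Loss).** A loss is *erasable* if for all $\phi\in\Delta$ and $\gamma\in\mathcal V$ there is $\psi\in\mathbb R^{\mathcal Y}_{\ge0}$, not necessarily normalized, such that
$$r_\gamma(\psi)=0\qquad\text{and}\qquad0\le r_b(\phi)-r_b(\psi)\le r_\gamma(\phi)\quad\text{for all }b\in\mathcal V.$$

**Theorem 7 (Exponent One).** *There is a norm with $r=c$ if and only if $\mathcal V$ is finite and $\ell$ is erasable.*

Together, the three theorems answer our first question.

**Corollary 8 (Classification).** *Let $p>0$. There is a norm with $r=c^p$ if and only if either $p=2$ and $\ell$ is a squared loss, or $p=1$ and $\ell$ is an erasable loss with finitely many forecasts.*

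### 3.4 Balanced Losses Are Erasable Exactly When They Are Two-Level

In classification and ranking, the uniform distribution usually makes all forecasts equally good. Erasability then becomes a familiar geometric condition.

**Definition 9 (Balanced Loss, Two-Level Set, Exchange Rate).** A loss is *balanced* if $\Gamma(u)=\mathcal V$ for some $u\in\Delta^\circ$. Let $X$ be a finite set of at least two vectors, and put $Q=\operatorname{conv}X$. The set $X$ is *two-level* if every affine function defining a facet of $Q$ takes only two values on $X$. The *exchange rate* $\kappa(X)$ is the smallest $\kappa$ such that
$$(Q-Q)\cap\operatorname{cone}(Q-x)\subseteq\kappa\,(Q-x)\qquad\text{for all }x\in X.$$

Two-level sets are the vertex sets of two-level polytopes. The exchange rate is finite, at least one, and invariant under injective affine maps.

**Theorem 10 (Exchange Rate between Regret and Calibration).** *Let $\ell$ be balanced, with a finite set $X$ of loss vectors. The smallest $\kappa$ for which some norm satisfies $r\le c\le\kappa r$ is $\kappa(X)$. Moreover, the following are equivalent:*

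1. *$r=c$ for some norm;*
2. *$r=F(c)$ for some norm and some link;*
3. *$X$ is two-level.*

### 3.5 Proof of Theorem 3: Two Exponents

Assume (2). Since $c_\gamma(\phi)\le\|\phi\|_*$, the regrets are uniformly bounded. So are the loss vectors, because $\ell_\gamma(y)=r_\gamma(\delta_y)+L(\delta_y)$. Write $U=-L$. This function is convex, and $r_\gamma=U+\langle\cdot,\ell_\gamma\rangle$.

*Case 1: $\liminf_{x\to0}F(x)/x>0$.* Then $r\ge\lambda c$ for some $\lambda>0$. If $\Lambda_\gamma\ne\Lambda_b$, we may assume that there is $\phi\in\Lambda_b\setminus\Lambda_\gamma$. At this point $c_\gamma(\phi)>0$, so (1) gives $\|\ell_\gamma-\ell_b\|\ge\lambda$. A bounded separated set is finite, so there are finitely many level sets. Furthermore, $c$ takes all sufficiently small values, and (1) gives $F(x)=O(x)$.

*Case 2: $\liminf_{x\to0}F(x)/x=0$.* We first show that the loss is smooth.

**Lemma 11 (Smoothness).** *In Case 2 the following hold.*

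1. *For $\phi\in\Lambda_\gamma$ and $\psi\in\Delta$, we have $r_\gamma(\phi+t(\psi-\phi))=o(t)$ as $t\downarrow0$.*
2. *On $\Delta^\circ$, the function $U$ is continuously differentiable, $\Gamma$ is single-valued, and $\phi\mapsto\ell_{\Gamma(\phi)}$ is continuous.*
3. *Every level set has empty interior.*

*Proof.* (1) By convexity, $r_\gamma(\phi+t(\psi-\phi))/t$ is non-decreasing in $t$. It is at most $KF(t\|\psi-\phi\|_*)/t$, whose lower limit is zero.

(2) By (1), the convex function $U$ has linear directional derivatives at every point of $\Delta^\circ$. It is therefore continuously differentiable there. For $\gamma\in\Gamma(\phi)$, its tangent at $\phi$ is $-\langle\cdot,\ell_\gamma\rangle$. This determines $\ell_\gamma$ as a continuous function of $\phi$.

(3) Suppose $\psi$ is an interior point of $\Lambda_\gamma$. The set $\Lambda_\gamma\cap\Delta^\circ$ is a non-empty, proper, closed subset of the connected set $\Delta^\circ$. Hence some sequence $\phi_n\in\Delta^\circ\setminus\Lambda_\gamma$ converges to a point of it. For $\gamma_n=\Gamma(\phi_n)$, part (2) gives
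$$r_{\gamma_n}(\psi)=\langle\psi,\ell_{\gamma_n}-\ell_\gamma\rangle\to0 .$$
Thus $c_{\gamma_n}(\psi)\to0$, and Lemma 2 gives $\operatorname{dist}(\psi,\Lambda_{\gamma_n})\to0$. But $\gamma\ne\gamma_n$ is the only optimal forecast in a neighborhood of $\psi$, a contradiction. ∎

By part (3), there are infinitely many level sets. It remains to bound $F$.

By Alexandrov's theorem, a convex function has a second-order Taylor expansion almost everywhere. So there is $\phi\in\Delta^\circ$ with $r_\gamma(\phi+h)=O(\|h\|_*^2)$, where $\gamma=\Gamma(\phi)$. By part (3), some $h\in H$ is not parallel to the affine hull of $\Lambda_\gamma$. Lemma 2 gives $c_\gamma(\phi+th)\ge\varepsilon t$ for some $\varepsilon>0$ and all small $t>0$. Hence $F(\varepsilon t)=O(t^2)$.

Now suppose $F(t_n)/t_n^2\to0$ for some $t_n\downarrow0$. For $h\in H$ with $\|h\|_*=1$ and $\gamma=\Gamma(\phi)$,
$$0\le U(\phi+t_nh)+U(\phi-t_nh)-2U(\phi)=r_\gamma(\phi+t_nh)+r_\gamma(\phi-t_nh)\le2KF(t_n).$$
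Divide by $t_n^2$ and integrate against a test function on $\Delta^\circ$. All second distributional derivatives of $U$ vanish, so $U$ is affine. Then some level set equals $\Delta$, which is excluded. Hence $F(x)=\Theta(x^2)$. ∎

### 3.6 Proof of Theorem 5: Rigidity of the Squared Loss

Assume $r=F(c)$. There are infinitely many level sets, so we are in Case 2 and Lemma 11 applies.

*Step 1: $F$ is quadratic near zero.* Among the level sets meeting $\Delta^\circ$, choose $\Lambda_\gamma$ of maximal dimension. Let $\phi_0$ lie in its relative interior, so that $\phi_0\in\Delta^\circ$. Let $E\subsetneq H$ be the linear space parallel to $\Lambda_\gamma$, and let $E_\eta$ be its ball of radius $\eta$.

For every $\eta>0$ there is $\eta'>0$ with the following property. If $\phi+E_\eta\subseteq\Lambda_b\subseteq\phi+E$, then
$$c_b(\phi+h)=\operatorname{dist}(h,E+\mathbb R\phi)\qquad\text{for }\|h\|_*\le\eta'.\tag{3}$$
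Indeed, "$\ge$" holds because $C_b\subseteq E+\mathbb R\phi$. For the converse, let $z=e+\rho\phi$ be a point of $E+\mathbb R\phi$ nearest to $h$. Then $\|z\|_*\le2\|h\|_*$ and $\rho=\langle z,\mathbf 1\rangle$. So $\rho$ and $e$ are $O(\|h\|_*)$, uniformly in $\phi$. For small $h$ this gives $\phi+z=(1+\rho)(\phi+e/(1+\rho))\in C_b$.

Apply (3) at $\phi_0$. For small $h\in H$, the value $r_\gamma(\phi_0+h)$ depends only on $h$ modulo $E$. Hence there is $\eta>0$ such that $U$ is affine on $\phi+E_\eta\subseteq\Delta^\circ$ for every $\phi$ near $\phi_0$.

For such $\phi$, put $b=\Gamma(\phi)$. On $\phi+E_\eta$ the function $r_b$ is affine, non-negative, and zero at the center, so it vanishes. Thus $\phi+E_\eta\subseteq\Lambda_b$, and maximality of the dimension gives $\Lambda_b\subseteq\phi+E$. The right side of (3) is even in $h$, so $r_b(\phi+h)=r_b(\phi-h)$. Equivalently,
$$U(\phi+h)-U(\phi-h)=2\,DU(\phi)h$$
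for all $\phi$ near $\phi_0$ and all $h$ in a fixed neighborhood of zero in $H$.

Mollifications of $U$ satisfy the same identity, which forces their third derivatives to vanish. Hence $U$ is a polynomial of degree at most two near $\phi_0$. For $h\in H\setminus E$, the function $t\mapsto r_\gamma(\phi_0+th)$ is then a multiple of $t^2$, while (3) shows that $c_\gamma(\phi_0+th)$ is a positive multiple of $|t|$. Therefore $F(x)=\lambda x^2$ on some interval $[0,x_0]$. Rescaling $\ell$ and $F$, we assume $\lambda=1$.

*Step 2: $U$ is quadratic everywhere.* Consider a segment $\{\phi+th:t\in[\alpha,\beta]\}$ in $\Delta^\circ$, with $\|h\|_*=1$ and $\beta-\alpha\le x_0$. Put
$$f(t)=U(\phi+th),\qquad D(t,\tau)=f(t)-f(\tau)-f'(\tau)(t-\tau).$$
For $b=\Gamma(\phi+\tau h)$ we have $c_b(\phi+th)\le|t-\tau|\le x_0$. Consequently
$$D(t,\tau)=r_b(\phi+th)=c_b(\phi+th)^2\le(t-\tau)^2.$$
Adding the bounds for $D(t,\tau)$ and $D(\tau,t)$ shows that $f'$ is Lipschitz.

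The function $t\mapsto c_b(\phi+th)$ is convex and vanishes at $\tau$. So $D(t,\tau)/(t-\tau)^2$ does not decrease as $t$ moves away from $\tau$. Wherever $f''(\tau)$ exists, we obtain
$$D(t,\tau)\ge\tfrac12f''(\tau)(t-\tau)^2\qquad\text{for all }t\in[\alpha,\beta].$$
Let $S$ be the essential supremum of $f''$, and choose $\tau$ with $f''(\tau)\ge S-\varepsilon$. Taylor's formula at $t=\alpha$ and $t=\beta$ gives
$$\int_\alpha^\tau(x-\alpha)(S-f''(x))\,dx+\int_\tau^\beta(\beta-x)(S-f''(x))\,dx\le\frac\varepsilon2(\beta-\alpha)^2.$$
Both weights are at least $\min(x-\alpha,\beta-x)$. Letting $\varepsilon\to0$ shows that $f''=S$ almost everywhere.

Thus $U$ is quadratic on all short segments in $\Delta^\circ$, and by overlapping them, on all segments. Its third differences vanish, so mollification shows that it is a polynomial of degree at most two. By continuity this holds on $\Delta$.

*Step 3: The loss is a squared loss.* Being convex and quadratic, $U$ equals $|m|^2$ plus an affine function, for some affine $m:\Delta\to\mathbb R^k$. With $s(y)=m(\delta_y)$ we have $m(\phi)=\mathbb E_\phi s$.

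Fix any forecast $\gamma$ and any $\psi\in\Lambda_\gamma$, and let $\mu=m(\psi)$. The function $r_\gamma-|m-\mu|^2$ is affine. By Lemma 11(1), it vanishes at $\psi$ together with its derivatives towards all points of $\Delta$. Hence $r_\gamma=|m-\mu|^2$ and
$$\ell_\gamma(y)=|s(y)-\mu|^2+L(\delta_y).$$
By (A2), every $\mu\in\operatorname{conv}s(\mathcal Y)$ occurs. We now index forecasts by $\mu$.

*Step 4: $F$ is quadratic on the whole range.* We know that $c_\mu=|m-\mu|$ wherever $|m-\mu|\le x_0$. Convexity along a segment from $\Lambda_\mu$ to $\phi$ gives $c_\mu(\phi)\ge|m(\phi)-\mu|$ for all $\phi$.

For the reverse inequality, take $g\in\mathcal G_\mu\cap\mathbb B$ with $\langle\phi,g\rangle>0$, and put $\mu_t=\mu+t(m(\phi)-\mu)$. The function $t\mapsto\max_{\psi\in\Lambda_{\mu_t}}\langle\psi,g\rangle$ is concave and upper semicontinuous on $[0,1]$, hence continuous. It is non-positive at $0$ and positive at $1$, so it vanishes at some $t$. Then $g\in\mathcal G_{\mu_t}$, and $\langle\psi,g\rangle=0$ for some $\psi\in\Lambda_{\mu_t}$. For small $\varepsilon>0$,
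$$\varepsilon\langle\phi,g\rangle\le c_{\mu_t}\big(\psi+\varepsilon(\phi-\psi)\big)=\varepsilon|m(\phi)-\mu_t|\le\varepsilon|m(\phi)-\mu|.$$
Therefore $c_\mu=|m-\mu|$ and $r=c^2$.

*Step 5: The converse.* Given a squared loss, Hoffman's bound yields $\theta$ such that each $\phi\in\Delta$ lies within $l_1$-distance $\theta|\mathbb E_\phi s-\mu|$ of $\Lambda_\mu$. Define a dual norm by
$$\|\chi\|_*=\max\Big\{\max_{\mu'\in\operatorname{conv}s(\mathcal Y)}\Big|\sum_y\chi(y)(s(y)-\mu')\Big|,\ \|\chi\|_1/\theta\Big\}.$$
Taking $\mu'=\mu$ shows that $\|\phi-\psi\|_*\ge|\mathbb E_\phi s-\mu|$ for all $\psi\in C_\mu$. The point supplied by Hoffman's bound attains equality. Lemma 2 gives $r=c^2$. ∎

### 3.7 Proof of Theorem 7: Exponent One

If $r=c$, then $\mathcal V$ is finite by Theorem 3. So assume that $\mathcal V$ is finite. The natural candidate for the ball is $P-P$, the convex hull of all loss differences. Its support function is $w(\chi)=\max_{a,b}\langle\chi,\ell_a-\ell_b\rangle$. Define the *canonical score*
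$$c^0_\gamma(\phi)=\max_{g\in\mathcal G_\gamma\cap(P-P)}\langle\phi,g\rangle=\min_{\psi\in C_\gamma}w(\phi-\psi).$$
The equality is Lemma 2, and the minimum is attained because it is a linear program.

**Lemma 12 (The Canonical Score Is Optimal).**

1. *We have $r\le c^0$, and $c^0$ is the calibration score of a norm.*
2. *Let a norm satisfy $r\le c$. If $r=c$, or if $\ell$ is balanced, then $c^0\le c$.*

*Proof.* (1) The inequality holds because $\ell_\gamma-\ell_b\in\mathcal G_\gamma\cap(P-P)$. The set $P-P$ may have empty interior, so we thicken it. Consider the solvable linear system in $\psi$
$$\psi\ge0,\qquad\langle\psi,\ell_\gamma-\ell_b\rangle\le0,\qquad\langle\phi-\psi,\ell_a-\ell_b\rangle\le c^0_\gamma(\phi)\qquad(a,b\in\mathcal V).$$
The point $\phi$ violates it by at most $r_\gamma(\phi)\le c^0_\gamma(\phi)$. Hoffman's bound gives a solution with $\|\phi-\psi\|_1\le\theta c^0_\gamma(\phi)$, where one $\theta$ serves all $\phi$ and $\gamma$. The dual norm $\max\{w(\chi),\|\chi\|_1/\theta\}$ therefore has score $c^0$.

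(2) Fix $a,b\in\mathcal V$. For every $\phi\in\Delta$ we have $c_a(\phi)\ge\langle\phi,\ell_a-\ell_b\rangle$. By the minimax theorem, some $g\in\mathcal G_a\cap\mathbb B$ satisfies $g\ge\ell_a-\ell_b$ pointwise.

There is also $u\in\Delta^\circ$ with $\langle u,g\rangle\le\langle u,\ell_a-\ell_b\rangle$. If $r=c$, take $u\in\Lambda_b\cap\Delta^\circ$. If $\ell$ is balanced, take $u$ with $\Gamma(u)=\mathcal V$. Since $u$ has full support, $g=\ell_a-\ell_b$. Thus $P-P\subseteq\mathbb B$. ∎

By the lemma, some norm satisfies $r=c$ if and only if $r=c^0$. Fix $\phi$ and $\gamma$. A vector $\psi\ge0$ belongs to $C_\gamma$ exactly when $r_\gamma(\psi)=0$. For such $\psi$, consider the function
$$b\mapsto r_b(\phi)-r_b(\psi).$$
It differs from $b\mapsto\langle\phi-\psi,\ell_b\rangle$ by a constant, so its maximum minus its minimum is $w(\phi-\psi)$. It equals $r_\gamma(\phi)$ at $b=\gamma$, and it is non-positive at $b\in\Gamma(\phi)$. Hence $w(\phi-\psi)=r_\gamma(\phi)$ exactly when all its values lie in $[0,r_\gamma(\phi)]$. This is Definition 6. ∎

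Since $c^0_\gamma-r_\gamma$ is non-negative and convex on each level set, it suffices to test erasability at the vertices of the level sets. This takes finitely many linear programs.

### 3.8 Proof of Theorem 10: The Exchange Rate

Let $\Gamma(u)=\mathcal V$ with $u\in\Delta^\circ$. By Lemma 12, the best constant is the smallest $\kappa$ with $c^0\le\kappa r$. Farkas' lemma gives $\mathcal G_\gamma=\operatorname{cone}(\ell_\gamma-P)-\mathbb R^{\mathcal Y}_{\ge0}$. All loss differences are orthogonal to $u$, which has full support. Therefore
$$\mathcal G_\gamma\cap(P-P)=\operatorname{cone}(\ell_\gamma-P)\cap(P-P).$$
On $\Delta$, the support function of this set is $c^0_\gamma$, and that of $\ell_\gamma-P$ is $r_\gamma$. Both support functions are positively homogeneous and unchanged by adding multiples of $u$. An inequality between them on $\Delta$ thus holds on all of $\mathbb R^{\mathcal Y}$, and it is equivalent to an inclusion of the sets. After a change of sign, this is the inclusion defining $\kappa(X)$.

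The equivalences follow from the next two statements.

**Lemma 13 (Exchange Rate One).** *A finite set $X$ is two-level if and only if $\kappa(X)=1$.*

*Proof.* Work in the affine hull of $Q=\operatorname{conv}X$. Write $Q=\{f_i\ge0\text{ for all }i\}$, where the affine functions $f_i$ define the facets and $\max_Qf_i=1$.

Suppose $X$ is two-level. Take $x\in X$ and $v\in(Q-Q)\cap\operatorname{cone}(Q-x)$. If $f_i(x)=0$, then $f_i(x+v)\ge0$ because $v$ lies in the cone. If $f_i(x)=1$, then $f_i(x+v)\ge0$ because $v\in Q-Q$. Hence $x+v\in Q$.

Conversely, suppose that $0<f_i(x)<f_i(x')$ for some $x,x'\in X$. Let $z$ lie in the relative interior of the $i$-th facet. For small $\varepsilon>0$, put
$$p=x+\varepsilon(x'-x),\qquad t=f_i(p)/f_i(x)>1,\qquad q=p+t(z-x).$$
Then $f_i(q)=0$, and $q\to z$ as $\varepsilon\to0$. So $q\in Q$ for small $\varepsilon$. The vector $v=q-p=t(z-x)$ lies in $(Q-Q)\cap\operatorname{cone}(Q-x)$, yet $f_i(x+v)=(1-t)f_i(x)<0$. Hence $\kappa(X)>1$. ∎

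**Proposition 14 (Ties Are Two-Level).** *Let $\mathcal V$ be finite and $r=F(c)$, where the loss need not be balanced. If $u\in\Delta^\circ$ has at least two optimal forecasts, then $X_u=\{\ell_\gamma:\gamma\in\Gamma(u)\}$ is two-level.*

*Proof.* Put $Q=\operatorname{conv}X_u$. For $\gamma\in\Gamma(u)$, let $N_\gamma$ be the polar cone of $\operatorname{cone}(\ell_\gamma-Q)$. Near $u$, only forecasts in $\Gamma(u)$ can be optimal, and $C_\gamma$ coincides with $u+N_\gamma$. For $h\in H$ and small $t>0$, it follows that
$$r_\gamma(u+th)=t\max_{q\in Q}\langle h,\ell_\gamma-q\rangle,\qquad c_\gamma(u+th)=t\operatorname{dist}(h,N_\gamma).$$
The two coefficients of $t$ are unchanged when a multiple of $u$ is added to $h$, and $H+\mathbb Ru=\mathbb R^{\mathcal Y}$. The first is positive for some $h$, so $F(x)=\lambda x$ near zero. Consequently
$$\max_{q\in Q}\langle h,\ell_\gamma-q\rangle=\lambda\operatorname{dist}(h,N_\gamma)\qquad\text{for all }h\in\mathbb R^{\mathcal Y}.$$
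By Lemma 2, this says that $\ell_\gamma-Q=\lambda\mathbb B\cap\operatorname{cone}(\ell_\gamma-Q)$. As this holds for every $\gamma\in\Gamma(u)$, convexity gives $Q-Q\subseteq\lambda\mathbb B$. Hence $\kappa(X_u)=1$, and Lemma 13 applies. ∎

In Theorem 10, (1) trivially implies (2), and Proposition 14 shows that (2) implies (3). Finally, (3) implies (1) by Lemma 13 and the formula for the best constant. ∎

## 4 Exchange Rates of Existing Losses

### 4.1 Many Forecasts Force a Large Exchange Rate

The following bound adapts the volume argument of Danzer and Grünbaum (1962).

**Proposition 15 (Number of Forecasts).** *Let $\mathcal V$ be finite, with pairwise distinct level sets, and let $k=\dim P$. If $c^0\le\kappa r$, then $|\mathcal V|\le(1+\kappa)^k$. In particular, a loss admitting $r=c$ has at most $2^k$ forecasts.*

*Proof.* For $a\ne b$, we may assume that there is $\phi\in\Lambda_b\setminus\Lambda_a$. If $t>0$ and $t(\ell_a-\ell_b)\in P-P$, then $tr_a(\phi)\le c_a^0(\phi)\le\kappa r_a(\phi)$, so $t\le\kappa$. Thus $\kappa(\ell_a-\ell_b)$ is not in the relative interior of $P-P$. The sets $\ell_a+P/\kappa$ therefore have disjoint relative interiors. They all lie in $(1+1/\kappa)P$, and comparing volumes gives the bound. ∎

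### 4.2 From Quantiles to Rankings

**Proposition 16 (Quantiles).** *Let $\mathcal Y=\mathcal V=\{y_1<\dots<y_d\}\subset\mathbb R$ and $\tau\in(0,1)$. The pinball loss $\ell_\gamma(y)=(\gamma-y)^+-\tau(\gamma-y)$ admits a norm with $r=c$.*

*Proof.* For $\psi\ge0$, the function $b\mapsto r_b(\psi)$ has slope $\psi\{y\le y_j\}-\tau\psi(\mathcal Y)$ between $y_j$ and $y_{j+1}$, so it is convex. Conversely, every non-decreasing sequence of slopes arises from some $\psi\ge0$ of sufficiently large total mass. Thus every convex function on $\mathcal V$ with minimum zero is of this form. In particular, some $\psi\ge0$ has $r_b(\psi)=(r_b(\phi)-r_\gamma(\phi))^+$ for all $b$. The loss is therefore erasable. ∎

**Proposition 17 (Constrained Multilabel Prediction).** *Let $\mathcal Y=\{0,1\}^n$ and $\mathcal V\subseteq\{0,1\}^n$. The Hamming loss admits a norm with $r=c$ if and only if $\mathcal V$ is two-level. If $\mathcal V$ consists of the independent sets of a graph, this holds if and only if the graph is perfect.*

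*Proof.* The uniform distribution makes all forecasts tie. The map $\gamma\mapsto\ell_\gamma$ is affine and injective, because $\ell_\gamma(y)=\sum_iy_i+\sum_i\gamma_i(1-2y_i)$. So Theorem 10 applies. The stable set polytope of a graph is two-level exactly when the graph is perfect (see Gouveia et al., 2010). ∎

The choice $\mathcal V=\{0,1\}^n$ attains the bound $2^k$ of Proposition 15.

**Proposition 18 (Rankings).** *Let $\mathcal Y=\mathcal V$ be the set of permutations of $(1,\dots,n)$, with $n\ge2$.*

1. *Spearman's footrule $\sum_i|y_i-\gamma_i|$ has exchange rate one.*
2. *Kendall's distance, the number of discordant pairs, has exchange rate one if and only if $n\le5$.*
3. *Spearman's squared distance $\sum_i(y_i-\gamma_i)^2$ has exchange rate exactly $n-1$. Every loss eliciting the same property has exchange rate at least $n/e-1$.*

*Proof.* All three losses are balanced by the uniform distribution.

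(1) The loss vector is linear in the permutation matrix of $\gamma$. We check that this linear map is injective on matrices $A$ with zero row and column sums. Suppose $A$ is mapped to zero, and put $B_{ik}=\sum_jA_{ij}|k-j|$. Then $\sum_iB_{i,y_i}=0$ for every permutation $y$. Exchanging two entries of $y$ shows that
$$B_{i,k+1}-B_{ik}=2\sum_{j\le k}A_{ij}$$
does not depend on $i$. Its sum over $i$ is zero, so $A=0$. Hence $P$ is affinely isomorphic to the Birkhoff polytope. The facets of that polytope come from the non-negativity of the entries, so it is two-level.

(2) The functions $y\mapsto\operatorname{sign}(y_i-y_j)$, for $i<j$, are linearly independent, since exchanging two adjacent ranks changes only one of them. So $P$ is affinely isomorphic to the linear ordering polytope, whose coordinates $x_{ij}$ indicate that $i$ precedes $j$.

For $n\le5$, this polytope is described by $x_{ij}+x_{ji}=1$, $0\le x_{ij}\le1$ and $1\le x_{ij}+x_{jk}+x_{ki}\le2$ (Dridi, 1980). It is therefore two-level. For $n\ge6$ and distinct items $a_1,a_2,a_3,b_1,b_2,b_3$, the inequality
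$$\sum_ix_{a_ib_i}+\sum_{i\ne j}x_{b_ja_i}\le7$$
defines a facet (Grötschel et al., 1985). Its left side also takes the value $3$, when all $a_i$ come first, and the value $6$, when all $b_j$ come first.

(3) The loss equals a constant minus $2\langle y,\gamma\rangle$, so $P$ is affinely isomorphic to the permutahedron $\Pi$. By Rado (1952), $\Pi$ consists of the vectors $p$ with $\sum_{i\in A}p_i\ge\binom{|A|+1}2$ for all $A$, with equality for the full set. By symmetry, it suffices to consider the vertex $x=(1,\dots,n)$.

The vector $(n-1)(e_1-e_2)$ lies in $(\Pi-\Pi)\cap\operatorname{cone}(\Pi-x)$, while $x+t(e_1-e_2)\notin\Pi$ for $t>1$. Hence $\kappa\ge n-1$.

Conversely, take $v$ in this intersection and put $z=v/(n-1)$. Then $|z_i|\le1$, the initial partial sums of $z$ are non-negative, and the total sum is zero. Given $A$, let $j\ge0$ be maximal with $\{1,\dots,j\}\subseteq A$. Then
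$$\sum_{i\in A}x_i\ge\binom{|A|+1}2+|A|-j,\qquad\sum_{i\in A}z_i\ge-(|A|-j).$$
So $x+z\in\Pi$, and $\kappa=n-1$.

Finally, any loss with the same $n!$ level sets is balanced. Its polytope also has dimension $n-1$, since for a balanced loss this dimension is the codimension of $\bigcap_\gamma\Lambda_\gamma$ in $\Delta$. Proposition 15 gives $\kappa\ge(n!)^{1/(n-1)}-1\ge n/e-1$. ∎

**Example 19 (A Link That Is Not a Power).** Balance cannot be dropped from the equivalence of (1) and (2) in Theorem 10. Take the binary Brier loss with forecasts $\{0,1/N,\dots,1\}$, and the $l_1$-ball. Writing $\phi$ for the probability of the outcome $1$,
$$c_\gamma(\phi)=\Big(|\phi-\gamma|-\frac1{2N}\Big)^+,\qquad r_\gamma(\phi)=\frac2N\sum_{j\ge0}\Big(c_\gamma(\phi)-\frac jN\Big)^+ .$$
So $r=F(c)$ for a piecewise linear link. For $N\ge4$, Proposition 15 shows that no norm gives $r=c$.

## 5 Only Regret Is Unconditionally Monotone in Knowledge

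Derr and Williamson (2024) also order gamblers by their knowledge. They show that finer true beliefs yield more capital, provided that forecasts and restrictions are constant wherever the beliefs are. We determine when this proviso can be removed.

Keep the property $\Gamma$, but allow arbitrary compact restrictions $R_\gamma\ni0$. In this section, let $c_\gamma(\phi)=\max_{g\in\mathcal G_\gamma\cap R_\gamma}\langle\phi,g\rangle$.

**Definition 20 (Knowledge Never Hurts).** A *rational strategy* selects a maximizer $g(\gamma,\phi)$ for every forecast $\gamma$ and belief $\phi$. Given data $(v_t,y_t)_{t\in T}$ and a partition $\pi$ of $T$, let $\phi_t$ be the empirical outcome distribution of the block containing $t$. The capital is
$$\mathcal K(\pi)=\frac1{|T|}\sum_{t\in T}g(v_t,\phi_t)(y_t).$$
*Knowledge never hurts* the strategy if, on every data set, refining $\pi$ does not decrease $\mathcal K(\pi)$.

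**Theorem 21 (Characterization of Regret by Knowledge).** *There is a rational strategy that knowledge never hurts if and only if there are vectors $\ell'_\gamma$ with*
$$c_\gamma(\phi)=\langle\phi,\ell'_\gamma\rangle-\min_b\langle\phi,\ell'_b\rangle\qquad\text{for all }\gamma\text{ and }\phi.$$

*Proof.* Suppose knowledge never hurts $g$. Fix forecasts $a,b$, and put $e(\phi)=g(a,\phi)-g(b,\phi)$ and $f=c_a+c_b$. Join two rational points of $\Delta^\circ$ by equally spaced points $\phi^0,\dots,\phi^N$.

For $0<j<N$, form a data set from two blocks of equal size, with empirical distributions $\phi^{j-1}$ and $\phi^{j+1}$. Their union has distribution $\phi^j$. For $i=j\pm1$, write $D^i_\gamma=g(\gamma,\phi^i)-g(\gamma,\phi^j)$. On an instance of block $i$ with outcome $y$, let the forecast be a $\gamma\in\{a,b\}$ minimizing $D^i_\gamma(y)$. Splitting the union into its two blocks does not hurt, so
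$$\sum_{i=j\pm1}\big\langle\phi^i,\min(D^i_a,D^i_b)\big\rangle\ge0.$$
Using $2\min(x,x')=x+x'-|x-x'|$, this becomes
$$\sum_{i=j\pm1}\big\langle\phi^i,|e(\phi^i)-e(\phi^j)|\big\rangle\le f(\phi^{j-1})-2f(\phi^j)+f(\phi^{j+1}).$$
Sum over $j$. The left side is at least $\eta\|e(\phi^N)-e(\phi^0)\|_1$, where $\eta>0$ is the smallest entry of the two endpoints. The right side telescopes, and it is $O(1/N)$ because $f$ is Lipschitz.

Hence $e$ is constant on the rational points of $\Delta^\circ$. By continuity, $c_a-c_b$ is linear on $\Delta$. Fix $\gamma_0$, and define $\ell'_\gamma$ by $c_\gamma-c_{\gamma_0}=\langle\cdot,\ell'_\gamma\rangle$. The level sets cover $\Delta$, so $\min_\gamma c_\gamma=0$. The formula follows.

Conversely, assume the formula, and put $L'=\min_b\langle\cdot,\ell'_b\rangle$. This function is concave and Lipschitz on the non-negative orthant. For $\phi\in\Delta$, choose a limit $q(\phi)$ of gradients $\nabla L'(\psi_n)$, taken at strictly positive points of differentiability $\psi_n\to\phi$.

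At $\psi_n$, the support function $c_\gamma$ has gradient $\ell'_\gamma-\nabla L'(\psi_n)$, which is therefore its maximizing gamble. By compactness, $g(\gamma,\phi)=\ell'_\gamma-q(\phi)$ is a rational strategy, and $\langle\phi,q(\phi)\rangle=L'(\phi)$. Its capital is
$$\frac1{|T|}\sum_{t\in T}\ell'_{v_t}(y_t)-\sum_{A\in\pi}\frac{|A|}{|T|}L'(\hat\phi_A),$$
where $\hat\phi_A$ is the empirical distribution of the block $A$. By concavity, refinement does not decrease it. ∎

**Corollary 22 (Knowledge Can Hurt a Calibration Gambler).** *Suppose $\Gamma$ has infinitely many level sets, as the mean does. For every norm ball and every rational strategy, some refinement of true beliefs strictly lowers the capital on some data set.*

*Proof.* Otherwise, Theorem 21 makes $c$ the regret of a loss $\ell'$, which by Lemma 2 has the same level sets. Case 1 of Section 3.5 does not use (A1) to count level sets, and it shows that there are finitely many. ∎

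## 6 Related Work

### 6.1 Linking Calibration and Regret

**Identities.** The Brier identity goes back to DeGroot and Fienberg (1983) and Foster and Vohra (1998). It extends to other proper losses if calibration is measured by the Bregman divergence of the loss (Luo et al., 2025; Fishelson et al., 2025). Similarly, Hu et al. (2026) use swap regret as a calibration error for elicitable properties. Those errors are built from the loss. Corollary 8 determines when they are powers of a norm distance to the cone over the level set.

**Inequalities.** Kleinberg et al. (2023) bound the swap regret of bounded binary losses by the expected calibration error. Derr and Williamson (2024), whose framework we use, derive this bound from an inclusion of restrictions, and (1) is the same observation. The closest two-sided result we know is due to Derr et al. (2025). They compare approximate calibration of an identifiable property with the swap regret of a suitably chosen loss. Finocchiaro et al. (2026) treat certain discrete properties through continuous intermediaries. These works give sufficient conditions. To our knowledge, the necessary conditions, the classification of equality and the optimal constants above are new.

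**Linear and quadratic behavior.** Frongillo and Waggoner (2021) use Hoffman's bound to quantify linear surrogate regret bounds for polyhedral losses. They also prove a square-root lower bound under smoothness and strong convexity assumptions. Theorem 3 concerns a different comparison, and its two cases are exhaustive without such assumptions.

**Knowledge.** That information helps a decision maker is classical (Blackwell, 1953). Holzmann and Eulert (2014) give the version for consistent scoring functions. This is the concavity step in Theorem 21. Our contribution there is the necessity of the regret form.

### 6.2 Rigidity and Polytopes

**Quadratic losses.** Symmetric Bregman divergences are known to be quadratic (Boissonnat et al., 2010). Waghmare and Ziegel (2025) discuss the corresponding characterization of kernel scores. In Theorem 5 the shapes and dimensions of the level sets are unknown in advance, so there is no divergence between pairs of points to start from. The functional equation in Step 1 is a multivariate form of the mean value property studied by Aczél (1985).

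**Two-level polytopes.** These polytopes arise in algebraic statistics (Sullivant, 2006) and semidefinite optimization (Gouveia et al., 2010), where the bound of $2^k$ vertices is known. In inverse optimization, Ahuja and Orlin (2001) study the least change of costs that makes a given solution optimal. For shortest paths and assignments, this $l_1$-distance equals the optimality gap, which anticipates instances of $r=c$. We have not found the characterization in Lemma 13 in this literature.

## 7 Conclusion

On a finite outcome set, regret is a power of a calibration score in exactly two ways. The quadratic way belongs to the squared loss. The linear way belongs to the erasable losses, which include quantiles and all balanced losses with a two-level polytope. For the other balanced losses with finitely many forecasts, the exchange rate measures the gap that no norm can close.

### 7.1 Future Work

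For unbalanced losses with finitely many forecasts, we have not classified the links that are not powers. Proposition 14 gives a necessary condition, and Example 19 shows that such links occur. It also remains open which statements survive on infinite outcome sets or with forecast-dependent radii, and how the exchange rate of Kendall's distance grows with $n$.

## References

J. Aczél. A mean value property of the derivative of quadratic polynomials—without mean values and derivatives. *Mathematics Magazine*, 58, 1985.

R. K. Ahuja and J. B. Orlin. Inverse optimization. *Operations Research*, 49, 2001.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

J.-D. Boissonnat, F. Nielsen and R. Nock. Bregman Voronoi diagrams. *Discrete & Computational Geometry*, 44, 2010.

L. Danzer and B. Grünbaum. Über zwei Probleme bezüglich konvexer Körper von P. Erdös und von V. L. Klee. *Mathematische Zeitschrift*, 79, 1962.

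M. H. DeGroot and S. E. Fienberg. The comparison and evaluation of forecasters. *The Statistician*, 32, 1983.

R. Derr and R. C. Williamson. Evaluation metrics as averaged outcomes of fair gambles. arXiv:2401.14483, 2024.

R. Derr, J. Finocchiaro and R. C. Williamson. Three types of calibration with properties and their semantic and formal relationships. arXiv:2504.18395, 2025.

T. Dridi. Sur les distributions binaires associées à des distributions ordinales. *Mathématiques et Sciences Humaines*, 69, 1980.

J. Finocchiaro, V. Ganson and D. Khurana. Smoothed elicitation complexity for approximate Γ-calibration of discrete classification tasks. arXiv:2605.23017, 2026.

M. Fishelson, N. Golowich, M. Mohri and J. Schneider. High-dimensional calibration from swap regret. arXiv:2505.21460, 2025.

D. P. Foster and R. V. Vohra. Asymptotic calibration. *Biometrika*, 85, 1998.

R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.

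J. Gouveia, P. A. Parrilo and R. R. Thomas. Theta bodies for polynomial ideals. *SIAM Journal on Optimization*, 20, 2010.

M. Grötschel, M. Jünger and G. Reinelt. Facets of the linear ordering polytope. *Mathematical Programming*, 33, 1985.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

H. Holzmann and M. Eulert. The role of the information set for forecasting—with applications to risk management. *Annals of Applied Statistics*, 8, 2014.

L. Hu, J. Schneider and Y. Wu. Near-optimal swap regret minimization for convex losses. arXiv:2602.08862, 2026.

R. Kleinberg, R. Paes Leme, J. Schneider and Y. Teng. U-calibration: Forecasting for an unknown agent. *COLT*, 2023.

H. Luo, S. Senapati and V. Sharan. Simultaneous swap regret minimization via KL-calibration. arXiv:2502.16387, 2025.

R. Rado. An inequality. *Journal of the London Mathematical Society*, 27, 1952.

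S. Sullivant. Compressed polytopes and statistical disclosure limitation. *Tohoku Mathematical Journal*, 58, 2006.

K. Waghmare and J. Ziegel. Proper scoring rules for estimation and forecast evaluation. arXiv:2504.01781, 2025.
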